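\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\sfL}{\mathsf L}
\newcommand{\cost}{\overline{\mathsf L}}
\newcommand{\hh}{\mathsf h}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}

\title{Sharp $\cH$-Consistency Bounds for\\ Generalized Metrics in Multi-Label Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
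Multi-label predictors are judged by metrics such as the $F$-measure and the Jaccard index, but are trained with surrogate losses. For the comp-sum surrogates $\sfL_\tau$ on $l$ labels, Mohri and Zhong (2026) state $\cH$-consistency bounds that have constants exponential in $l$ and involve minimizability gaps. We determine the optimal constant for every $\tau\ge1$. For $\tau>1$ it is bounded independently of $l$, and for $\tau\ge2$ it is at most $4\tau/3$, in place of $\tau2^{l\tau}$. We also find the exact range of parameters in which the gaps can be deleted. In that range the bound holds against the best affine predictor, or the best network of a given architecture, under every distribution. For $\tau<1$ we show that the earlier bound is false for general costs, and we prove an exponentially smaller bound, of optimal order, for additive costs. No convex surrogate with deterministic decoding can match our linear bound for all costs: in any dimension, improving on the square-root exponent forces a constant exponential in $l$. Finally, we give a single smooth objective whose in-class regret bounds that of a generalized linear-fractional metric with constant one.
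\end{abstract}

\section{Introduction}

In multi-label classification a predictor selects one of the $n=2^l$ subsets of $l$ labels. Its quality is measured by an expected cost, such as the per-instance Jaccard distance, or by a ratio of expectations, such as micro-$F_1$ \citep{koyejo}. Both are discontinuous in the scores, so training uses a surrogate. An $\cH$-consistency bound \citep{awasthi} converts a surrogate regret $t$ into a target regret of at most $\Gamma(t)$.

\citet{mz} reduce ratio metrics to cost-sensitive learning and propose a family of surrogates $\sfL_\tau$, $\tau\ge0$, with one score per label. Their main theorem gives a function $\Gamma$ for every cost, shown in Table~\ref{tab}. Two features limit its use. The constants are exponential in $l$. The bound also contains minimizability gaps, which do not shrink with the sample size, so it does not imply convergence to the best predictor in a restricted class. We remove both limitations within the same family of losses.

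\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
 & \citet{mz} & Here, all costs & Here, additive costs\\
\midrule
$\tau>1$ & $\tau n^\tau t$ & $\tau t/\kappa_l$ (optimal) & $\tau t/\kappa_1$ (optimal)\\
$\tau=1$ & $nt$ & $nt$ (optimal) & $2t$ (optimal)\\
$\tau<1$ & $2\sqrt{Sn^\tau t}$ & no bound if $l\ge2$ & $4\sqrt{lSn^{\tau-1}t}$ (optimal order)\\
\bottomrule
\end{tabular}
\caption{The function $\Gamma(t)$. Here $S$ is the shift in the definition of $\sfL_\tau$, and $1-1/\tau\le\kappa_l\le\kappa_1\le1$.}
\label{tab}
\end{table}

\textbf{Our Contributions.}
\begin{enumerate}
\item In Section~\ref{sec:main} we compute the optimal constant for all $\tau\ge1$. It stops growing with $l$ as soon as $\tau>1$.
\item In Section~\ref{sec:gap} we give a necessary and sufficient condition for a bound without minimizability gaps.
\item In Section~\ref{sec:small} we give a counterexample to the stated bound for $\tau<1$. For additive costs we prove that bound with an extra factor $2\sqrt{l/n}$.
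\item In Section~\ref{sec:convex} we determine the best worst-case rate of any convex surrogate, up to absolute constants, over an exponentially wide range of regrets. This separates our bound from all the linear bounds known for convex losses \citep{fw,cao,lc}.
\item In Sections~\ref{sec:comp} and~\ref{sec:algo} we give $O(l)$-time gradient estimates for arbitrary costs, and a learning rule for generalized metrics with a finite-sample guarantee.
\end{enumerate}
Appendix~\ref{app:related} reviews related work and credits the ideas we borrow.

\textbf{Novelty of Our Techniques.}
The proof of \citet{mz} moves probability between two of the $n$ label vectors. However, $l$ scores generate only product distributions, and the perturbed distribution is generally not one. We work within product distributions throughout. For $\tau\ge1$ we show that the extremal ones are uniform on subcubes, which reduces the problem to $l+1$ cases. For convex surrogates we turn any regret bound into a procedure for rounding mixtures of predictions, and then apply discrepancy estimates.

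\section{Preliminaries}

Let $\cX$ be the input space, $\cY=\{\pm1\}^l$ and $n=2^l$. A hypothesis is a measurable map $h\colon\cX\to\R^l$. It predicts $\hh(x)=\sign(h(x))$ coordinatewise, with $\sign(0)=+1$. For a loss $\ell$, a distribution on $\cX\times\cY$ and a hypothesis set $\cH$, put
\[
\cE_\ell(h)=\E[\ell(h,x,y)],\qquad
\cE^*_\ell(\cH)=\inf_{h\in\cH}\cE_\ell(h),\qquad
\cM_\ell(\cH)=\cE^*_\ell(\cH)-\E_x\inf_{h\in\cH}\E[\ell(h,x,y)\mid x].
\]
The last quantity is the \emph{minimizability gap}. The \emph{conditional regret} of $h$ at $x$ is $\E[\ell(h,x,y)\mid x]$ minus its infimum over $\cH$.

\textbf{$\cH$-Consistency Bound.}
Throughout, $\Gamma\colon\R_+\to\R_+$ is concave and non-decreasing, with $\Gamma(0)=0$. A surrogate $\ell$ satisfies the $\cH$-consistency bound $\Gamma$ for a target $\sfL$ if, for all distributions and all $h\in\cH$,
\begin{equation}\label{eq:bound}
\cE_\sfL(h)-\cE^*_\sfL(\cH)+\cM_\sfL(\cH)
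\le\Gamma\big(\cE_\ell(h)-\cE^*_\ell(\cH)+\cM_\ell(\cH)\big).
\end{equation}
The left side and the argument of $\Gamma$ are expected conditional regrets. Hence \eqref{eq:bound} is equivalent to the same inequality between conditional regrets. One direction is Jensen's inequality, and the other follows by concentrating the distribution on one input.

\textbf{Hypothesis Sets.}
\citet{mz} assume that $\cH$ is \emph{symmetric and complete}, which amounts to $\{h(x):h\in\cH\}=\R^l$ for all $x$. We call $\cH$ \emph{saturating} if for each $h\in\cH$ there are $h^{(1)},h^{(2)},\ldots\in\cH$ with
\[
\hh_k(x)\,h^{(j)}_k(x)\to+\infty\qquad\text{for all $x$ and $k$}.
\]
Affine classes and networks with an unconstrained affine last layer are saturating: take $h^{(j)}=j^2h+j\one$.

\section{Problem Formulation}

\subsection{Generalized Metrics}

Given functions $A_j,D_j\colon\cY\times\cY\to\R$, we consider the metric
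\begin{equation}\label{eq:metric}
\cL(h)=\sum_{j=1}^r\frac{\E[A_j(\hh(x),y)]}{\E[D_j(\hh(x),y)]},
\qquad \cL^*(\cH)=\sup_{h\in\cH}\cL(h).
\end{equation}
We assume that on $\cH$ the denominators are positive and the numerators are non-negative. When the denominators are bounded away from zero, as in \citet{mz}, the second condition can be arranged by adding a multiple of $D_j$ to $A_j$. This only shifts $\cL$ by a constant.

Micro-averaged metrics have $r=1$, and macro-averaged metrics have $r=l$. The expected per-instance $F_1$ and Jaccard scores have $r=1$ and $D_1\equiv1$.

\subsection{Target and Surrogate Losses}

Fix $M>0$ and a cost $\cost\colon\cY\times\cY\to[0,M]$. The target loss is $\sfL(h,x,y)=\cost(\hh(x),y)$. The cost is \emph{additive} if $\cost(z,y)=\sum_k\cost_k(z_k,y)$. Linearizing a micro-averaged metric gives an additive cost. The subset zero-one loss and the per-instance Jaccard distance are not additive for $l\ge2$.

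A score vector $u\in\R^l$ defines the distribution
\[
s_z(u)=\frac{e^{\langle z,u\rangle}}{\sum_{z'\in\cY}e^{\langle z',u\rangle}},\qquad z\in\cY.
\]
Its coordinates are independent, and $z_k=+1$ with probability $p_k=1/(1+e^{-2u_k})$. For a shift $S\ge M$, the comp-sum surrogate is
\begin{equation}\label{eq:sur}
\sfL_\tau(h,x,y)=\sum_{z\in\cY}\big(S-\cost(z,y)\big)\,\frac{1-s_z(h(x))^\tau}{\tau}.
\end{equation}
At $\tau=0$ the fraction is read as $-\log s_z(h(x))$.

\citet{mz} take $S=\sum_{z,y}\cost(z,y)$, and their Theorem~3 asserts \eqref{eq:bound} for every cost, with $\Gamma$ as in Table~\ref{tab}. (Their displayed definition has the opposite sign for $\tau>0$; we follow the sign in their proof.) \citet{mmzmulti} take $S=M=1$. Our results cover every $S\ge M$, and so both choices.

For $\tau\ge1$ we also use the normalized loss
\begin{equation}\label{eq:psi}
\Psi(u,y)=S-\sum_{z\in\cY}\big(S-\cost(z,y)\big)s_z(u)^\tau\ \in[0,S].
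\end{equation}
It differs from $\tau\sfL_\tau$ by a function of $y$ alone, so the two have the same regrets.

\section{Cost-Sensitive Multi-Label Classification}
\label{sec:cs}

The proofs for this section are in Appendix~\ref{app:cs}.

\subsection{Optimal Bounds for $\tau\ge1$}
\label{sec:main}

Put $\sigma=S/M\ge1$ and
\[
\theta_k=\sigma\big(1-2^{-k(\tau-1)}\big)+2^{-k\tau},\qquad
\kappa_j=\min_{0\le k\le j}\theta_k .
\]

\begin{theorem}[Optimal $\cH$-consistency bound]\label{thm:main}
Let $\tau\ge1$ and let $\cH$ be symmetric and complete.
\begin{enumerate}
\item[(a)] For every cost, every distribution and every $h\in\cH$,
\[
\cE_\sfL(h)-\cE^*_\sfL(\cH)+\cM_\sfL(\cH)
\le\frac{\tau}{\kappa_l}\Big(\cE_{\sfL_\tau}(h)-\cE^*_{\sfL_\tau}(\cH)+\cM_{\sfL_\tau}(\cH)\Big).
\]
For additive costs, $\kappa_l$ can be replaced by $\kappa_1$.
\item[(b)] Both bounds are optimal for all $l,\tau,M,S$. There is a cost for which every valid $\Gamma$ satisfies $\Gamma(t)\ge\min\{\tau t/\kappa_l,M\}$, and an additive cost for which this holds with $\kappa_1$.
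\item[(c)] If $\tau=1$, then $\kappa_l=1/n$ and $\kappa_1=1/2$. If $\tau>1$, then $\kappa_l\ge1-1/\tau$ and $\kappa_l>n^{-\tau}$. If $\tau\ge2$, then $\kappa_l\ge3/4$. Each of the equalities $\kappa_l=1$ and $\kappa_1=1$ is equivalent to
\begin{equation}\label{eq:threshold}
\tau>1\qquad\text{and}\qquad\frac SM\ge\frac{2^\tau-1}{2^\tau-2}.
\end{equation}
\end{enumerate}
\end{theorem}

Thus the earlier constant $\tau n^\tau$ is sharp at $\tau=1$ and is strictly improved for every $\tau>1$ and every $l$. With $\tau=2$ and $80$ labels, it falls from $2^{161}$ to at most $8/3$, for the same loss under the same assumptions.

\subsection{Removing the Minimizability Gaps}
\label{sec:gap}

\begin{theorem}[Bound without gaps]\label{thm:gap}
Suppose that \eqref{eq:threshold} holds and $\cH$ is saturating. Then for every cost, every distribution and every $h\in\cH$,
\[
\cE_\sfL(h)-\cE^*_\sfL(\cH)\le\tau\big(\cE_{\sfL_\tau}(h)-\cE^*_{\sfL_\tau}(\cH)\big).
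\]
Conversely, suppose that $l\ge2$, $\tau\ge0$ and \eqref{eq:threshold} fails. Let $\cX=(0,1]$ and $\cH=\{x\mapsto xv:v\in\R^l\}$, a symmetric, complete and saturating class. Then there are a cost and a distribution for which $\cE_\sfL(h)-\cE^*_\sfL(\cH)$ is eventually bounded away from zero along every minimizing sequence of $\cE_{\sfL_\tau}$ in $\cH$.
\end{theorem}

The simplest choice satisfying \eqref{eq:threshold} is $\tau=2$ and $S=\frac32M$. The shift of \citet{mz} also qualifies for every non-zero additive cost when $\tau\ge2$ and $l\ge2$. Indeed, a non-negative affine function on $\cY$ has mean at least half its maximum, so their shift is at least $nM/2$ for $M=\max\cost$.

\subsection{The Range $\tau<1$}
\label{sec:small}

\begin{theorem}\label{thm:small}
Let $0\le\tau<1$ and let $\cH$ be symmetric and complete.
\begin{enumerate}
\item[(a)] Let $l\ge2$ and $\cost(z,y)=M\,1_{z\ne y}$. Then $\sfL_\tau$ is not Bayes-consistent, and \eqref{eq:bound} fails for every $\Gamma$ that is continuous at $0$.
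\item[(b)] For every additive cost, $\sfL_\tau$ satisfies \eqref{eq:bound} with $\Gamma(t)=4\sqrt{lSn^{\tau-1}t}$.
\item[(c)] For the Hamming cost $\frac Ml\sum_k1_{z_k\ne y_k}$, every valid $\Gamma$ satisfies
\[
\liminf_{t\downarrow0}\Gamma(t)/\sqrt t\ge2\sqrt{(1-\tau)lSn^{\tau-1}}.
\]
\end{enumerate}
\end{theorem}

Part (a) contradicts Theorem~3 of \citet{mz} for $\tau<1$, and also the corresponding statements for general costs in \citet{mmzmulti}. Part (b) restores a guarantee for the costs that arise from micro- and macro-averaging. It equals the claimed bound times $2\sqrt{l/n}$, which is less than one for $l\ge5$.

\subsection{Limits of Convex Surrogates}
\label{sec:convex}

The losses in Theorem~\ref{thm:main} are not convex. We now show that this cannot be avoided.

A \emph{convex surrogate} consists of a convex set $U$ in any real vector space, a loss $\psi\colon U\times\cY\to\R_+$ that is convex in its first argument, and an arbitrary decoder $d\colon U\to\cY$. For a distribution $\mu$ on $\cY$, let $\psi^*(\mu)=\inf_u\E_\mu\psi(u,y)$. Call $\Gamma$ \emph{valid} if, for all $\mu$ and $u$,
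\begin{equation}\label{eq:valid}
\E_\mu\cost(d(u),y)-\min_z\E_\mu\cost(z,y)\le\Gamma\big(\E_\mu\psi(u,y)-\psi^*(\mu)\big).
\end{equation}
This is \eqref{eq:bound} at a single input with unrestricted scores. Multiplying $\psi$ by a constant changes $\Gamma$, so a comparison needs a scale. We say that $\psi$ has \emph{scale} $B>0$ if $\psi^*(\mu)\le B$ for all $\mu$. It suffices that $\psi(u_0,\cdot)\le B$ at one point $u_0$, such as the initialization.

\begin{theorem}[Square-root barrier]\label{thm:convex}\leavevmode
\begin{enumerate}
\item[(a)] For every $l\ge2$ there is an explicit $\{0,1\}$-valued cost such that, for every convex surrogate of scale $B$, every valid $\Gamma$ satisfies
\[
\Gamma(B/N)\ge\frac1{\sqrt{8N}}\qquad\text{for all integers }1\le N\le n/4.
\]
In particular, $\Gamma(t)=C(t/B)^\alpha$ requires $C\ge(n/4)^{\alpha-1/2}/\sqrt8$.
\item[(b)] For every $l\ge16$ there is a $\{0,1\}$-valued cost for which, in the same setting,
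\[
\Gamma(B/N)\ge\frac1{46}\sqrt{\frac lN}\qquad\text{for all integers }l\le N\le\sqrt n.
\]
\end{enumerate}
\end{theorem}

Part (b) is sharp up to the absolute constant. The multinomial logistic loss with $n$ scores has scale $\log n$. With plug-in decoding, Pinsker's inequality makes $\Gamma(t)=\sqrt{2t}$ valid for every cost in $[0,1]$, so $\Gamma(B/N)\le1.2\sqrt{l/N}$.

By contrast, the loss $\Psi$ with $M=1$, $\tau=2$ and $S=3/2$ has scale $B=1$, and Theorem~\ref{thm:main} gives $\Gamma(B/N)=1/N$ for all $N$ and all costs. A linear bound for a convex surrogate of the same scale needs, in the worst case, a constant of at least $\sqrt{2^l/32}$.

\subsection{Computational Scalability}
\label{sec:comp}

\begin{proposition}\label{prop:comp}
Let $\tau>1$, draw $Z\sim s(u)$, and set
\[
G=-\tau\big(S-\cost(Z,y)\big)\,s_Z(u)^{\tau-1}\,(Z-\tanh u).
\]
Then $\E G=\nabla_u\Psi(u,y)$, and $\|G\|_1\le2\tau S/(e(\tau-1))$ always. Computing $G$ takes $O(l)$ operations and one evaluation of the cost. If, given $y$, the cost is a function of the numbers of true and false positives, then $\Psi(u,y)$ can be computed exactly with $O(l^2)$ operations and evaluations of that function.
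\end{proposition}

For $\tau=2$ and $S=\frac32M$, the loss $\Psi$ therefore takes values in $[0,\frac32M]$ and is $(6M/e)$-Lipschitz for $\|\cdot\|_\infty$. The dependence on $l$ has not been moved into its range or its slope.

\section{Algorithms for Optimizing Generalized Metrics}
\label{sec:algo}

Let $Q(u)=\sum_zs_z(u)^2$. For a function $A\colon\cY\times\cY\to\R$ define
\[
A^\uparrow(u,y)=\sum_zs_z(u)^2A(z,y)+\big(1-Q(u)\big)\,\frac{3\max A-\min A}2,
\qquad A^\downarrow=-(-A)^\uparrow .
\]
We replace the metric \eqref{eq:metric} by the smooth objective
\[
\widetilde\cL(h)=\sum_{j=1}^r\frac{\E[A_j^\downarrow(h(x),y)]}{\E[D_j^\uparrow(h(x),y)]}.
\]

\begin{theorem}\label{thm:metric}
If $\cH$ is saturating, then $\widetilde\cL\le\cL$ on $\cH$ and $\sup_\cH\widetilde\cL=\cL^*(\cH)$. Hence, for all $h\in\cH$,
\[
\cL^*(\cH)-\cL(h)\le\sup_\cH\widetilde\cL-\widetilde\cL(h).
\]
\end{theorem}

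This requires no search over a linearization parameter. It also covers macro-averaged metrics when the labels share a representation.

The learning rule maximizes the empirical version of $\widetilde\cL$. We state its guarantee for affine classes. Let $\phi$ be a finite-dimensional feature map with $\|\phi(x)\|_2\le1$ and one constant non-zero coordinate. Let $\cH=\{x\mapsto\mathbf W\phi(x)\}$, and let $\cH_\Lambda$ be the subclass with Frobenius norm $\|\mathbf W\|_F\le\Lambda$.

\begin{corollary}\label{cor:sample}
Let $r=1$ and $0\le A\le D\le1$, and suppose that $\E[D(\hh(x),y)]\ge d_0>0$ on $\cH$. Assume that
\[
\epsilon_m:=7\Lambda\sqrt{\frac lm}+\frac32\sqrt{\frac{\log(4/\delta)}{2m}}\le\frac{d_0}2.
\]
With probability at least $1-\delta$ over $m$ i.i.d.\ examples, any maximizer $\widehat h$ of the empirical objective over $\cH_\Lambda$ satisfies
\[
\cL(\widehat h)\ge\sup_{\cH_\Lambda}\widetilde\cL-\frac{8\epsilon_m}{d_0}.
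\]
With $\Lambda=m^{1/4}$, we have $\cL(\widehat h)\to\cL^*(\cH)$ in probability.
\end{corollary}

After scaling, the condition $0\le A\le D\le1$ holds for the micro- and instance-averaged $F_1$ and Jaccard scores. Both results are proved in Appendix~\ref{app:algo}.

\section{Conclusion}

The consistency of the multi-label comp-sum losses changes at $\tau=1$. For general costs they are inconsistent below this value, need the constant $2^l$ at it, and admit a constant independent of $l$ above it. Under \eqref{eq:threshold} they also recover the best predictor in any saturating class.

These guarantees concern approximate global optimizers of non-convex objectives. We do not prove that gradient methods find them, and we report no experiments. The exact order of the best linear constant for convex surrogates remains open.

\begin{thebibliography}{99}
\small
\bibitem[Adler et~al.(2005)]{adler} R.~Adler, B.~Kitchens, M.~Martens, C.~Pugh, M.~Shub, and C.~Tresser. Convex dynamics and applications. \emph{Ergodic Theory and Dynamical Systems}, 25, 2005.
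\bibitem[Awasthi et~al.(2022)]{awasthi} P.~Awasthi, A.~Mao, M.~Mohri, and Y.~Zhong. $H$-consistency bounds for surrogate loss minimizers. In \emph{ICML}, 2022.
\bibitem[Bao and Sugiyama(2020)]{bao} H.~Bao and M.~Sugiyama. Calibrated surrogate maximization of linear-fractional utility in binary classification. In \emph{AISTATS}, 2020.
\bibitem[Cao et~al.(2025)]{cao} Y.~Cao, H.~Bao, L.~Feng, and B.~An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel--Young losses. arXiv:2505.09432, 2025.
\bibitem[Dembczy\'nski et~al.(2012)]{demb} K.~Dembczy\'nski, W.~Waegeman, W.~Cheng, and E.~H\"ullermeier. On label dependence and loss minimization in multi-label classification. \emph{Machine Learning}, 88:5--45, 2012.
\bibitem[Eban et~al.(2017)]{eban} E.~Eban et~al. Scalable learning of non-decomposable objectives. In \emph{AISTATS}, 2017.
\bibitem[Freund and Schapire(1999)]{fs} Y.~Freund and R.~Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29, 1999.
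\bibitem[Frongillo and Waggoner(2021)]{fw} R.~Frongillo and B.~Waggoner. Surrogate regret bounds for polyhedral losses. In \emph{NeurIPS}, 2021.
\bibitem[Gopalan et~al.(2026)]{gpt} P.~Gopalan, M.~Prabhakaran, and P.~Tankala. Universal hardness from masking channels. arXiv:2611.05296, 2026.
\bibitem[Klein and Young(2015)]{ky} P.~Klein and N.~Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM Journal on Computing}, 44, 2015.
\bibitem[Kot{\l}owski and Dembczy\'nski(2016)]{kd} W.~Kot{\l}owski and K.~Dembczy\'nski. Surrogate regret bounds for generalized classification performance metrics. In \emph{ACML}, 2016.
\bibitem[Koyejo et~al.(2015)]{koyejo} O.~Koyejo, N.~Natarajan, P.~Ravikumar, and I.~Dhillon. Consistent multilabel classification. In \emph{NeurIPS}, 2015.
\bibitem[Mao et~al.(2023)]{mmzcross} A.~Mao, M.~Mohri, and Y.~Zhong. Cross-entropy loss functions: Theoretical analysis and applications. In \emph{ICML}, 2023.
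\bibitem[Mao et~al.(2024a)]{mmzmulti} A.~Mao, M.~Mohri, and Y.~Zhong. Multi-label learning with stronger consistency guarantees. In \emph{NeurIPS}, 2024. arXiv:2407.13746.
\bibitem[Mao et~al.(2024b)]{mmzuniv} A.~Mao, M.~Mohri, and Y.~Zhong. A universal growth rate for learning with smooth surrogate losses. In \emph{NeurIPS}, 2024.
\bibitem[Maurer(2016)]{maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016.
\bibitem[McAllester and Keshet(2011)]{mk} D.~McAllester and J.~Keshet. Generalization bounds and consistency for latent structural probit and ramp loss. In \emph{NeurIPS}, 2011.
\bibitem[Mohri et~al.(2018)]{book} M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.
\bibitem[Mohri and Zhong(2026a)]{mz} M.~Mohri and Y.~Zhong. Principled algorithms for optimizing generalized metrics in multi-label learning. arXiv:2605.28767, 2026.
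\bibitem[Mohri and Zhong(2026b)]{lc} M.~Mohri and Y.~Zhong. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.
\bibitem[Osokin et~al.(2017)]{osokin} A.~Osokin, F.~Bach, and S.~Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. In \emph{NeurIPS}, 2017.
\bibitem[Ramaswamy and Agarwal(2016)]{ra} H.~Ramaswamy and S.~Agarwal. Convex calibration dimension for multiclass loss matrices. \emph{JMLR}, 17(14):1--45, 2016.
\bibitem[Zhang(2026)]{zhang} M.~Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.
\end{thebibliography}

\appendix

\section{Related Work}
\label{app:related}

\textbf{Multi-label learning.}
The closest work is \citet{mz}, whose surrogates derive from those of \citet{mmzcross,mmzmulti}. At $\tau=0$ the loss is a weighted sum of binary logistic losses, and this case of Theorem~\ref{thm:small} is close to known results. Part (a) reflects the difference between marginal and joint modes \citep{demb}, and also follows from the dimension bound of \citet{ra}. Part (b) is a bound of the kind proved by \citet{kd}. These arguments do not cover $0<\tau<1$, where the loss is neither convex nor separable. \citet{zhang} shows that convex calibrated surrogates for the per-instance Jaccard loss need exponentially many scores. Theorem~\ref{thm:main} handles that loss with $l$ scores by giving up convexity.

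\textbf{Rates for convex surrogates.}
Linear bounds are known for polyhedral losses \citep{fw}, convolutional Fenchel--Young losses \citep{cao} and linear-core losses \citep{lc}. The constant of \citet{cao} is the number of predictions, which they reduce for cost matrices of low dimension. The square-root lower bounds of \citet{fw} and \citet{mmzuniv} assume smoothness and curvature, and \citet{osokin} exhibit exponential constants for a quadratic surrogate. Theorem~\ref{thm:convex} applies to every convex loss with a deterministic decoder. Randomized decoding, whose optimal rounding factors are characterized by \citet{gpt}, is a different problem and is not subject to our lower bound.

The iteration in Lemma~\ref{lem:round} is inspired by error diffusion \citep{adler} and by the construction of sparse strategies from regret bounds \citep{fs}. The Hadamard and random-matrix estimates that follow it are standard in discrepancy theory; see \citet{ky} for the random case. To our knowledge, the link between these ideas and surrogate regret is new.

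\textbf{Non-convex surrogates and generalized metrics.}
\citet{mk} prove best-in-class consistency of the structured ramp and probit losses for linear predictors. From the analysis of the ramp loss we borrow the last step of Theorem~\ref{thm:gap}: an upper bound on the cost that becomes exact under scaling has the same infimum as the cost. The ramp loss is non-smooth and requires a maximization over $\cY$, which can take $n$ evaluations of a black-box cost. The probit loss is smooth but does not dominate the cost of the deterministic prediction. What is new here is that the smooth comp-sum loss dominates every cost, and does so exactly under \eqref{eq:threshold}. Bounding a numerator and a denominator separately, as in Section~\ref{sec:algo}, follows \citet{eban} and \citet{bao}.

\section{Deferred Proofs for Section~\ref{sec:cs}}
\label{app:cs}

Fix a conditional label distribution $\mu$ and a score vector $u$. Write
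\[
a=\sign(u),\qquad w_z=S-\E_\mu\cost(z,y)\in[S-M,S],\qquad w^*=\max_zw_z .
\]
For a symmetric and complete class, the conditional regret of the target is $\Delta=w^*-w_a\le M$. Let $R$ denote that of $\sfL_\tau$. We regard $s_z$ as a function of $p\in[0,1]^l$ and put
\[
F(p)=\sum_zw_zs_z^\tau,\qquad q_k=p_k^\tau+(1-p_k)^\tau,
\]
so that $\sum_zs_z^\tau=\prod_kq_k$. Scores realize every $p\in(0,1)^l$. For $\tau>0$ the function $F$ is continuous on the closed cube, and therefore
\begin{equation}\label{eq:R}
\tau R=\max_{[0,1]^l}F-F(p).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:cube}
If $\tau\ge1$, then $\max F=w^*$. Moreover, there is a subcube $T\subseteq\cY$ containing $a$, of some dimension $k\in\{0,\ldots,l\}$, such that
\[
F(p)\le2^{-k\tau}\sum_{z\in T}w_z.
\]
\end{lemma}

\begin{proof}
We have $F\le\sum_zw_zs_z\le w^*$, with equality at a point mass. As a function of one coordinate, $F$ equals $\alpha p_j^\tau+\beta(1-p_j)^\tau$ with $\alpha,\beta\ge0$, so it is convex. The coordinate $p_j$ lies between $1/2$ and $(1+a_j)/2$. Move the coordinates one at a time to an endpoint of their intervals, without decreasing $F$. The resulting distribution is uniform on a subcube containing $a$.
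\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part (a).} Since $\Delta\le M$ and $\sigma\ge1$,
\[
w^*=w_a+\Delta\ge(\sigma-1)M+\Delta\ge\sigma\Delta.
\]
Take $T$ and $k$ from Lemma~\ref{lem:cube}. Then $\sum_{z\in T}w_z\le2^kw^*-\Delta$, so \eqref{eq:R} gives
\begin{equation}\label{eq:key}
\tau R\ge w^*\big(1-2^{-k(\tau-1)}\big)+2^{-k\tau}\Delta\ge\theta_k\Delta\ge\kappa_l\Delta.
\end{equation}

Now let the cost be additive. If $k=0$, then $\tau R\ge\Delta$. If $k\ge1$, let $a'$ be the vertex of $T$ opposite to $a$. Since $w$ is affine, its mean over $T$ is $(w_a+w_{a'})/2$. Hence
\[
F(p)\le2^{-k(\tau-1)}\,\frac{2w^*-\Delta}2\le2^{-\tau}(2w^*-\Delta),
\]
and $\tau R\ge\theta_1\Delta$ as in \eqref{eq:key}. Taking expectations over $x$ proves both bounds.

\textbf{Part (b).} Take $\cost(z,y)=M\,1_{z=\one}$. Set $k$ scores to $0$ and let the others tend to $+\infty$. Then $a=\one$, $\Delta=M$ and
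\[
\tau R\to S-2^{-k\tau}(2^kS-M)=\theta_kM.
\]
A concave function is continuous on $(0,\infty)$, so $\Gamma(\kappa_lM/\tau)\ge M$. Concavity and monotonicity give the claim. For the additive case, use $\cost(z,y)=M\,1_{z_1=+1}$ and $k\in\{0,1\}$, with $u_1=0$ when $k=1$. The limits are the same.

\textbf{Part (c).} If $\tau=1$, then $\theta_k=2^{-k}$. Let $\tau>1$. Then $\theta_0=1$, and $\theta_k>2^{-k\tau}\ge n^{-\tau}$ for $1\le k\le l$. With $\rho=2^{-k}$ we have $\theta_k\ge1-\rho^{\tau-1}(1-\rho)$. The subtracted term is largest at $\rho=1-1/\tau$, so it is at most $1/\tau$. For $\tau\ge2$ it is at most $\rho(1-\rho)\le1/4$.

Finally, put $b=2^{-\tau}<1/2$. For $k\ge1$, the inequality $\theta_k\ge1$ is equivalent to
\[
\sigma\ge\frac{1-b^k}{1-(2b)^k}
=\frac{1-b}{1-2b}\cdot\frac{\sum_{j<k}b^j}{\sum_{j<k}(2b)^j}.
\]
The right side is largest at $k=1$, where it equals $(2^\tau-1)/(2^\tau-2)$.
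\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{proof}
\textbf{Sufficiency.} Apply \eqref{eq:key} with $\kappa_l=1$ and $\mu$ the point mass at $y$. It reads $w^*-F(p)\ge w^*-w_a$, that is,
\begin{equation}\label{eq:major}
\Psi(u,y)\ge\cost(\sign(u),y)\qquad\text{for all $u$ and $y$}.
\end{equation}
Thus $\cE_\Psi\ge\cE_\sfL$ on $\cH$. Given $h\in\cH$, take a saturating sequence $h^{(j)}$. Then $s(h^{(j)}(x))$ tends to the point mass at $\hh(x)$, and bounded convergence gives $\cE_\Psi(h^{(j)})\to\cE_\sfL(h)$. Hence $\cE^*_\Psi(\cH)=\cE^*_\sfL(\cH)$, and
\[
\cE_\sfL(h)-\cE^*_\sfL(\cH)\le\cE_\Psi(h)-\cE^*_\Psi(\cH)
=\tau\big(\cE_{\sfL_\tau}(h)-\cE^*_{\sfL_\tau}(\cH)\big).
\]

\textbf{Necessity.} If $\tau<1$, place the label distribution from the proof of Theorem~\ref{thm:small}(a) at $x=1$. Otherwise $\tau\ge1$ and $\kappa:=\theta_1<1$. Rescale so that $M=1$, and take $\cost(z,y)=1_{z_1\ne y_1}$. Define
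\[
f(t)=S-S\rho^\tau-(S-1)(1-\rho)^\tau,\qquad\rho=\frac1{1+e^{-2t}}.
\]
Then
\[
\Psi(u,y)=S-\big(S-f(y_1u_1)\big)\prod_{k\ge2}q_k\ge f(y_1u_1),
\]
with equality in the limit $u_2,\ldots,u_l\to\infty$. We have $f\ge0$, $f(+\infty)=0$, $f(0)=\kappa$ and $f(-\infty)=1$. By concavity in $\rho$, also $f(t)\ge\kappa$ for $t\le0$.

Choose $\pi$ with $\kappa/(1+\kappa)<\pi<1/2$. Let $(x,y)$ equal $(1,\one)$ with probability $\pi$, and $(\epsilon^2,-\one)$ otherwise. The infimum of $\cE_\Psi$ over hypotheses with $v_1=t$ is
\[
g(t)=\pi f(t)+(1-\pi)f(-\epsilon^2t).
\]
As $\epsilon\to0$,
\[
g(1/\epsilon)\to(1-\pi)\kappa,\qquad
\inf_{-1/\epsilon\le t\le0}g(t)\ge\kappa-o(1),\qquad
\inf_{t\le-1/\epsilon}g(t)\ge\pi-o(1).
\]
Since $(1-\pi)\kappa<\min\{\kappa,\pi\}$, we have $\inf_{t\le0}g>\inf g$ for small $\epsilon$. Every minimizing sequence therefore eventually has $v_1>0$, and target error $1-\pi$. Any hypothesis with $v_1<0$ has target error $\pi<1-\pi$.
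\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}

At $\tau=0$ the conditional error of the surrogate is
\begin{equation}\label{eq:log}
-\sum_k\big(W_k^+\log p_k+W_k^-\log(1-p_k)\big),\qquad W_k^\pm=\sum_{z:\,z_k=\pm1}w_z.
\end{equation}
We use Pinsker's inequality for Bernoulli laws, $\KL(\alpha\|\beta)\ge2(\alpha-\beta)^2$.

\begin{proof}[Proof of (a)]
Rescale so that $M=1$, and let $\eta=1/(n-1)$. For $0\le\epsilon<\eta/2$, set $\mu(-\one)=\epsilon$, $\mu(\one)=\eta-\epsilon$, and $\mu(z)=\eta$ for all other $z$. Then $w_z=S-1+\mu(z)$. Since $n\ge4$, the prediction $\one$ has regret $\epsilon$. It suffices to show, for some $\epsilon>0$, that $R$ is bounded away from zero on $K=\{p:\min_kp_k\le1/2\}$. Every minimizing sequence then eventually predicts $\one$.

If $\tau=0$, then $W_k^+-W_k^-=\eta-2\epsilon>0$. Each term of \eqref{eq:log} is strictly convex in $p_k$ with minimizer above $1/2$, which proves the claim.

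Let $0<\tau<1$, and first take $\epsilon=0$. As a function of $p_k$, $F$ equals $\alpha p_k^\tau+\beta(1-p_k)^\tau$, where
\[
\alpha=(S-1+\eta)\prod_{j\ne k}q_j>0,\qquad
\beta=\alpha-\eta\prod_{j\ne k}(1-p_j)^\tau\in[0,\alpha].
\]
Its unique maximizer satisfies $(1-p_k)/p_k=(\beta/\alpha)^{1/(1-\tau)}$. Consider a global maximizer of $F$. Since $\beta\le\alpha$, all its coordinates are at least $1/2$. Therefore $q_j>(1-p_j)^\tau$ for all $j$, so $\beta>0$ and all coordinates are less than $1$. This in turn gives $\beta<\alpha$, so all coordinates exceed $1/2$. By compactness, $\max_KF<\max F$. Since $F$ depends continuously on $\epsilon$, uniformly in $p$, the strict inequality persists for small $\epsilon>0$.
\end{proof}

\begin{proof}[Proof of (b)]
Write $w_z=W+\sum_k\delta_kz_k$ and $I=\{k:a_k\delta_k<0\}$. Then $\Delta=2\sum_{k\in I}|\delta_k|$. We may assume that $\Delta>0$, so that $W>0$. By the Cauchy--Schwarz inequality and $w\ge0$,
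\begin{equation}\label{eq:cs}
\sum_{k\in I}\delta_k^2\ge\frac{\Delta^2}{4l},\qquad W\le w^*\le\min\{S,2W\}.
\end{equation}
It suffices to prove $R\ge n^{1-\tau}\Delta^2/(16lS)$.

\textbf{The case $\tau=0$.} Here $W_k^\pm=\frac n2(W\pm\delta_k)$. For $k\in I$, the point $1/2$ lies between $p_k$ and $\frac12+\frac{\delta_k}{2W}$. Hence
\begin{equation}\label{eq:kl}
R=nW\sum_k\KL\Big(\tfrac12+\tfrac{\delta_k}{2W}\,\Big\|\,p_k\Big)
\ge\frac n{2W}\sum_{k\in I}\delta_k^2\ge\frac{n\Delta^2}{8lS}.
\end{equation}

\textbf{The case $0<\tau<1$.} We have $F(p)=V(p)\prod_kq_k$, where
\[
V(p)=W+\sum_k\delta_k\,\frac{p_k^\tau-(1-p_k)^\tau}{q_k}\in[0,w^*]
\]
is the mean of $w$ under the product distribution proportional to $s^\tau$. For $k\in I$, the $k$th summand is non-positive. Also $q_k$ is largest at $p_k=1/2$. Setting $p_k=1/2$ for $k\in I$ therefore does not decrease $F$.

Let $p^0$ maximize $F$ subject to $p_k=1/2$ for all $k\in I$. Then
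\[
F(p^0)\ge F(p),\qquad F(p^0)\ge F(\tfrac12\one)=n^{1-\tau}W.
\]
Put $V_0=V(p^0)>0$, and define the distribution $\nu(z)=w_zs_z(p^0)^\tau/F(p^0)$. Under the product distribution proportional to $s(p^0)^\tau$, each $z_k$ with $k\in I$ is an independent uniform sign. It follows that $\E_\nu z_k=\delta_k/V_0$ for $k\in I$.

Let $p^1_k=\nu(z_k=+1)$ for $k\in I$, and $p^1_k=p^0_k$ otherwise. Using $t^\tau\ge1+\tau\log t$ on the support of $\nu$,
\[
\frac{F(p^1)}{F(p^0)}
=\E_\nu\prod_{k\in I}\Big(1+\frac{\delta_kz_k}{V_0}\Big)^\tau
\ge1+\tau\sum_{k\in I}\KL\big(p^1_k\,\|\,\tfrac12\big)
\ge1+\frac{\tau}{2V_0^2}\sum_{k\in I}\delta_k^2.
\]
By \eqref{eq:cs}, $V_0^2\le2WS$. Therefore
\[
R\ge\frac{F(p^1)-F(p^0)}\tau\ge n^{1-\tau}W\cdot\frac1{4WS}\cdot\frac{\Delta^2}{4l}
=\frac{n^{1-\tau}\Delta^2}{16lS}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
Let every label have mean $\epsilon>0$. Then $w_z=W+\delta\sum_kz_k$, with $W=S-M/2\ge S/2$ and $\delta=M\epsilon/(2l)$. The prediction $-\one$ has regret $\Delta=2l\delta$. As $\epsilon\to0$, the surrogate regret at $u=0$ is at most
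\[
(1+o(1))\frac{n^{1-\tau}l\delta^2}{2(1-\tau)W}\le(1+o(1))\,c\,\Delta^2,
\qquad c=\frac{n^{1-\tau}}{4(1-\tau)lS}.
\]
For $\tau=0$ this follows by expanding the identity in \eqref{eq:kl}. For $\tau>0$ it follows from $F(\frac12\one)=n^{1-\tau}W$, H\"older's inequality and a Taylor expansion:
\[
\max F\le\Big(\sum_zw_z^{1/(1-\tau)}\Big)^{1-\tau}
=n^{1-\tau}\Big(W+\frac{\tau\,l\delta^2}{2(1-\tau)W}+o(\delta^2)\Big).
\]
Negative score vectors arbitrarily close to $0$ predict $-\one$. So for every $c'>c$ and all small $\Delta$, we have $\Gamma(c'\Delta^2)\ge\Delta$. This gives $\liminf_{t\downarrow0}\Gamma(t)/\sqrt t\ge c^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

Write $\ell_z=\cost(z,\cdot)\in\R^\cY$. Inequalities between vectors are coordinatewise.

\begin{lemma}[Regret bounds round mixtures]\label{lem:round}
Let $\Gamma$ be valid for a convex surrogate of scale $B$. For every $g\in\operatorname{conv}\{\ell_z:z\in\cY\}$ and every integer $N\ge1$, there are $z^1,\ldots,z^N\in\cY$ with
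\[
\sum_{j=1}^N\ell_{z^j}-Ng\le N\,\Gamma(B/N)\,\one.
\]
\end{lemma}

\begin{proof}
Take a supporting line $\Gamma(t)\le Ct+\epsilon$ at $t=B/N$. Then $C\ge0$ and $CB+N\epsilon=N\Gamma(B/N)$. Define
\[
K=\{v\in\R^\cY:\langle\mu,v\rangle\ge C\psi^*(\mu)\text{ for all distributions }\mu\}.
\]
Since $0\le\psi^*\le B$, we have $K\subseteq\R_+^\cY$ and $CB\one\in K$. We claim that
\begin{equation}\label{eq:step}
\text{for every $v\in K$ there is $z\in\cY$ with }v+g-\ell_z+\epsilon\one\in K.
\end{equation}

The set $K'=\{v':v'\ge C\psi(u,\cdot)\text{ for some }u\in U\}$ is convex, because $\psi$ is. Let $v\in K$ and $\eta>0$, and suppose that $v+\eta\one\notin K'$. Separation in $\R^\cY$ gives $\mu\ne0$ with $\langle\mu,v+\eta\one\rangle\le\inf_{v'\in K'}\langle\mu,v'\rangle$. As $K'$ is closed upward, $\mu\ge0$, and we may normalize it to a distribution. Then $\langle\mu,v\rangle+\eta\le C\psi^*(\mu)$, contradicting $v\in K$.

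So some $u$ has $C\psi(u,\cdot)\le v+\eta\one$. Let $z=d(u)$. Since $\langle\mu,g\rangle\ge\min_{z'}\langle\mu,\ell_{z'}\rangle$, inequality \eqref{eq:valid} gives, for all $\mu$,
\[
\langle\mu,\ell_z-g\rangle\le\langle\mu,v\rangle+\eta-C\psi^*(\mu)+\epsilon.
\]
Because $\cY$ is finite, the same $z$ occurs along a sequence $\eta\to0$. This proves \eqref{eq:step}.

Start at $CB\one$ and apply \eqref{eq:step} $N$ times. The final vector $(CB+N\epsilon)\one+Ng-\sum_j\ell_{z^j}$ lies in $K$, so it is non-negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}(a)]
For $T\subseteq\{1,\ldots,l-1\}$ let $\chi_T(y)=y_l\prod_{k\in T}y_k$. These $n/2$ functions are odd in $y_l$ and orthonormal under the uniform distribution. Define
\[
\cost(z,y)=\tfrac12\big(1+\chi_{T(z)}(y)\big),\qquad T(z)=\{k<l:z_k=+1\}.
\]
Choose $2N$ distinct sets $T$, and let $g$ be the average of the corresponding cost vectors. For any $z^1,\ldots,z^N$,
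\[
\sum_j\ell_{z^j}-Ng=\frac12\sum_Tb_T\chi_T,
\]
where $b_T\in\mathbb Z+\frac12$ for each of the $2N$ chosen sets. This function has root mean square at least $\frac12\sqrt{N/2}=\sqrt{N/8}$. It is odd in $y_l$, so its maximum is at least $\sqrt{N/8}$. Lemma~\ref{lem:round} gives $N\Gamma(B/N)\ge\sqrt{N/8}$. The bound on $C$ follows by taking $N=n/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}(b)]
Let $\cost(z,y)=(1+\xi_{z,y})/2$, with independent uniform signs $\xi_{z,y}$. Put $k=\lfloor l/16\rfloor\ge l/32$. For each integer $N\in[l,\sqrt n]$, fix a set $T_N$ of $2N$ predictions, and let $g_N$ be the average of their cost vectors.

Fix $N$ and a sequence $z^1,\ldots,z^N$. Let $b_z=|\{j:z^j=z\}|-\frac12\,1_{z\in T_N}$. Then $\sum_zb_z=0$, so
\[
\sum_j\ell_{z^j}(y)-Ng_N(y)=\frac12\sum_zb_z\xi_{z,y}.
\]
Partition $\cY$ into $k$ blocks, each containing at least $\lfloor2N/k\rfloor\ge N/k$ elements of $T_N$. For fixed $y$, let $X$ be the sum of $b_z\xi_{z,y}$ over one block. It is symmetric, with $\E X^2\ge N/(4k)$ and $\E X^4\le3(\E X^2)^2$. The Paley--Zygmund inequality gives $\mathbb P(X^2\ge\frac14\E X^2)\ge\frac3{16}$, and hence
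\[
\mathbb P\Big(X\ge\tfrac14\sqrt{N/k}\Big)\ge\tfrac3{32}>\tfrac1{16}.
\]
The blocks are independent, so $\frac12\sum_zb_z\xi_{z,y}\ge\frac18\sqrt{Nk}$ with probability at least $16^{-k}\ge n^{-1/4}$. These events are independent over $y$. The probability that none of them occurs is at most $\exp(-n^{3/4})$.

The number of sequences of length at most $\sqrt n$ is at most $2n^{\sqrt n}<\exp(l\sqrt n)$, and $l\le n^{1/4}$ for $l\ge16$. By the union bound, there is one cost such that, for every $N$ in the range and every sequence, some coordinate of $\sum_j\ell_{z^j}-Ng_N$ is at least $\frac18\sqrt{Nk}$. For that cost, Lemma~\ref{lem:round} gives
\[
\Gamma(B/N)\ge\tfrac18\sqrt{k/N}\ge\tfrac1{46}\sqrt{l/N}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comp}}

\begin{proof}
We have $\nabla\log s_z(u)=z-\tanh u$, so differentiating \eqref{eq:psi} gives $\E G=\nabla_u\Psi$. Let $\rho_k=(1+z_k\tanh u_k)/2$, so that $s_z=\prod_k\rho_k$. Then
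\[
\|z-\tanh u\|_1=2\sum_k(1-\rho_k)\le2\log(1/s_z).
\]
The norm bound follows from $\max_{0<s\le1}s^{\tau-1}\log(1/s)=1/(e(\tau-1))$. Independence of the coordinates gives the running time.

For the exact computation, note that $s_z(u)^\tau=s_z(\tau u)\prod_kq_k$. Hence
\[
\Psi(u,y)=S-\Big(\prod_kq_k\Big)\,\E_{z\sim s(\tau u)}\big[S-\cost(z,y)\big].
\]
The numbers of true and false positives are sums of independent Bernoulli variables over disjoint sets of coordinates. Their laws are found by successive convolution in $O(l^2)$ operations. The expectation is then a sum of $O(l^2)$ terms.
\end{proof}

\section{Deferred Proofs for Section~\ref{sec:algo}}
\label{app:algo}

\subsection{Proof of Theorem~\ref{thm:metric}}

\begin{proof}
If $A$ is constant, then $A^\uparrow=A$. Otherwise $A^\uparrow-\min A$ is the loss $\Psi$ for the cost $A-\min A$, with $\tau=2$, $M=\max A-\min A$ and $S=\frac32M$. By \eqref{eq:major},
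\[
A^\downarrow(u,y)\le A(\sign(u),y)\le A^\uparrow(u,y).
\]
Using the sign assumptions on \eqref{eq:metric}, we obtain for each $j$ and each $h\in\cH$
\[
\frac{\E A_j^\downarrow}{\E D_j^\uparrow}\le\frac{\E A_j}{\E D_j^\uparrow}\le\frac{\E A_j}{\E D_j}.
\]
Thus $\widetilde\cL\le\cL$. Along a saturating sequence for $h$, every numerator and denominator of $\widetilde\cL$ converges to the corresponding one of $\cL(h)$, by bounded convergence. The two suprema are therefore equal.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sample}}

We use two published results. First, if $f_1,\ldots,f_m\colon\R^l\to\R$ are $L$-Lipschitz for the Euclidean norm and $\xi_i,\xi_{ik}$ are independent uniform signs, then \citep{maurer}
\[
\E\sup_h\sum_i\xi_if_i(h(x_i))\le\sqrt2\,L\;\E\sup_h\sum_{i,k}\xi_{ik}h_k(x_i).
\]
Second, consider a class of functions with values in an interval of length $b$ and Rademacher complexity $\mathfrak R_m$. Each one-sided uniform deviation of empirical means from expectations is at most $2\mathfrak R_m+b\sqrt{\log(1/\delta)/(2m)}$, with probability at least $1-\delta$ \citep[Theorem~3.3]{book}.

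\begin{proof}
Each of $A^\downarrow$ and $D^\uparrow$ takes values in an interval of length $3/2$. By Proposition~\ref{prop:comp}, each is $(6/e)$-Lipschitz. On $\cH_\Lambda$, the Cauchy--Schwarz inequality gives $\E\sup_h\sum_{i,k}\xi_{ik}h_k(x_i)\le\Lambda\sqrt{lm}$. Hence $2\mathfrak R_m\le7\Lambda\sqrt{l/m}$ for both classes.

Write $\alpha(h),\beta(h)$ for the expectations of $A^\downarrow,D^\uparrow$, and $\widehat\alpha(h),\widehat\beta(h)$ for their empirical means. With probability at least $1-\delta$, both $|\widehat\alpha-\alpha|$ and $|\widehat\beta-\beta|$ are at most $\epsilon_m$ on $\cH_\Lambda$. In particular $\widehat\beta\ge d_0/2$.

Let $\rho=\cL(\widehat h)\in[0,1]$. Theorem~\ref{thm:metric} gives $\alpha-\rho\beta\le0$ at $\widehat h$, so $\widehat\alpha-\rho\widehat\beta\le2\epsilon_m$ there. The empirical objective of $\widehat h$ is thus at most $\cL(\widehat h)+4\epsilon_m/d_0$.

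Now let $h\in\cH_\Lambda$ have $\rho'=\widetilde\cL(h)\ge0$. Then $\rho'\le1$ and $\alpha-\rho'\beta=0$ at $h$, so the empirical objective of $h$ is at least $\rho'-4\epsilon_m/d_0$. Since $\widehat h$ is a maximizer, $\cL(\widehat h)\ge\widetilde\cL(h)-8\epsilon_m/d_0$. This inequality is trivial when $\widetilde\cL(h)<0$, which proves the bound.

Finally, Theorem~\ref{thm:metric} shows that $\sup_{\cH_\Lambda}\widetilde\cL$ increases to $\cL^*(\cH)$ as $\Lambda\to\infty$. For $\Lambda=m^{1/4}$ and fixed $\delta$, we have $\epsilon_m\to0$.
\end{proof}

\end{document}
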